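\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Area}{Area}
\DeclareMathOperator{\Fill}{Fill}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\md}{md}

\begin{document}

\title{On the Strong Quasiconvexity of Distance Functions\\ and Nonpositive Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Euclidean norm is strongly quasiconvex with modulus $1/r$ on the ball of radius $r$ about the origin. This paper determines all geodesic metric spaces in which the distance function from every point has this property with the same modulus: they are exactly the CAT(0) spaces. Equivalently, a geodesic space whose modulus of convexity is at least that of Hilbert space is CAT(0), so the mean in the Bruhat--Tits characterization can be replaced by a maximum. We do not assume completeness, local compactness, extendability of geodesics or convexity of the metric. The conclusion fails if $1/r$ is replaced by $\theta/r$ for any $\theta<1$. The proof derives a sharp cone inequality from a discrete curve shortening process and applies it to minimal discs.
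\end{abstract}

\section{Introduction and Preliminaries}

Strong quasiconvexity, which goes back to Polyak \cite{polyak}, is a quantitative convexity condition on the sublevel sets of a function. It gives uniqueness and stability of minimizers without requiring the function to be convex. For the distance from a point, the sublevel sets are balls, and the condition becomes a property of the underlying space.

The basic example is due to Jovanovi\'c \cite{jova}. In the form given by Nam and Sharkansky \cite[proof of Proposition~3.1]{NS}, it says that the norm of an inner product space is $(1/r)$-strongly quasiconvex on the ball of radius $r$ about the origin. They also showed that a norm is strongly quasiconvex on balls, with some modulus, exactly when its modulus of convexity has a quadratic lower bound. Long and Nam \cite{LN} proved that no norm on $\R^n$ is strongly quasiconvex on an unbounded convex set. They asked when distance functions are strongly quasiconvex, and gave sufficient conditions for the distance to balls and to strongly convex sets.

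This question makes sense in every geodesic metric space. The standard nonlinear setting for optimization, including strongly quasiconvex problems \cite{DP}, is that of CAT(0) spaces. These are the geodesic spaces that satisfy the Bruhat--Tits inequality
\begin{equation}\label{CN}
d(z,m)^2\le \frac{d(z,x)^2+d(z,y)^2}{2}-\frac{d(x,y)^2}{4}
\end{equation}
whenever $m$ is a midpoint of $x$ and $y$; see \cite{BH}. Jovanovi\'c's property turns out to be equivalent to
\begin{equation}\label{max}
d(z,m)^2\le \max\{d(z,x)^2,d(z,y)^2\}-\frac{d(x,y)^2}{4}.
\end{equation}
This says that the modulus of convexity of the space is at least the Hilbertian one, $1-\sqrt{1-\eps^2/4}$. Inequality \eqref{max} looks much weaker than \eqref{CN}. If a short geodesic crosses the spheres about $z$ transversally, the maximum exceeds the mean by a term of first order in $d(x,y)$, which hides the quadratic term. It is therefore not evident that \eqref{max} even makes $d(z,\cdot)$ convex.

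The objective of this paper is to prove that \emph{a geodesic space satisfying \eqref{max} for all triples of points is CAT(0)}; see Theorem~\ref{main}. Thus Jovanovi\'c's theorem, with its exact modulus, characterizes global nonpositive curvature.

For normed spaces this is Day's characterization of inner product spaces \cite{Day}, which we use. In metric spaces, convexity of balls and convexity of distance functions are different notions \cite{Foertsch}. The results known to us that pass from uniform convexity of balls to uniform convexity of the squared distance assume a Busemann-type convexity of the metric and do not give the constant in \eqref{CN}; see \cite{Foertsch,Kell,Sipos}. Other characterizations of CAT(0) spaces use the quadrilateral inequality \cite{BN}, the Ptolemy inequality together with Busemann convexity \cite{FLS} (see also the recent preprint \cite{Ptolemy}), or the Euclidean isoperimetric inequality \cite{LW3,SW}.

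Our proof has two parts. First we show that every closed rectifiable curve $\gamma$ can be filled, in an ultrapower of the space, with area at most $\frac12\int_\gamma d(z,\cdot)\,ds$. For this we modify Birkhoff's curve shortening process \cite{Birkhoff} so that only points at almost maximal distance from $z$ move. At such points \eqref{max} is as useful as \eqref{CN}. Second, we show that this cone inequality forces minimal discs to be nonpositively curved. The idea of detecting curvature through the conformal factor of a minimal disc is taken from Lytchak and Wenger \cite{LW3}, who build on Beckenbach and Rad\'o \cite{BR}. Their theorem requires the isoperimetric constant $1/(4\pi)$, whereas the cone inequality directly gives only $1/8$. We therefore need different arguments both in the interior of the disc and at its boundary.

Section~\ref{sec2} proves the cone inequality, and Section~\ref{sec3} treats minimal discs. Section~\ref{sec4} contains the characterization, an example showing its sharpness, and two consequences. Section~\ref{sec5} lists remaining questions.

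\medskip
Let $(X,d)$ be a metric space. We write $d_z=d(z,\cdot)$, denote closed balls by $\B[z;r]$, and denote the length of a curve by $\ell(\gamma)$. A \emph{geodesic} is a constant speed curve whose length equals the distance between its endpoints. The space is \emph{geodesic} if any two points are joined by one. We put $\T=\R/\mathbb Z$, $D_r=\{x\in\mathbb C\mid |x|<r\}$ and $D=D_1$.

\begin{definition}
Let $X$ be geodesic, $C\subset X$ and $\sigma>0$. A function $f\colon X\to\R$ is \emph{$\sigma$-strongly quasiconvex on $C$} if
\[
f(\gamma(t))\le\max\{f(\gamma(0)),f(\gamma(1))\}-\frac\sigma2\,t(1-t)\,d(\gamma(0),\gamma(1))^2
\]
for every geodesic $\gamma\colon[0,1]\to X$ with endpoints in $C$ and every $t\in[0,1]$.
\end{definition}

As in \cite{NS}, the quadratic term is measured in the metric of the space.

\begin{definition}
A metric space has \emph{property} (M) if it is geodesic and any two points $x,y$ have a midpoint $m$ such that \eqref{max} holds for all $z$.
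\end{definition}

Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. The \emph{ultrapower} $X^\omega$ consists of the bounded sequences in $X$ with the distance $\lim_\omega d(x_n,y_n)$, sequences at distance zero being identified. It is complete and contains $X$.

We next recall some facts on Sobolev maps into a complete space $X$; see \cite{LW1,LW2}. A measurable, essentially separably valued map $u$ belongs to $W^{1,2}(U,X)$ if the functions $d_z\circ u$ belong to $W^{1,2}(U)$ and their gradients have a common bound $g\in L^2(U)$. The least value of $\int g^2$ is the \emph{energy} $E(u)$. At almost every point, $u$ has an approximate metric differential $\md u$, which is a seminorm on $\R^2$. A continuous Sobolev map is locally absolutely continuous along almost every coordinate curve, in Cartesian or polar coordinates, with speed given by $\md u$.

The space $X$ has \emph{property} (ET) if, for every such $u$, the seminorm $\md u$ comes almost everywhere from a possibly degenerate inner product. In this case $\Area(u)$ is the integral of the associated area element, and
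\[
\Area(u)\le\int \md u(e_1)\,\md u(e_2)\le E(u).
\]
The map $u$ is \emph{conformal with factor $\lambda$} if $\md u=\lambda|\cdot|$ almost everywhere. If $g$ is a conformal change of variables, then $u\circ g$ is conformal with factor $(\lambda\circ g)|g'|$. Area and energy are invariant under such changes.

For a closed rectifiable curve $\gamma$, let $\Fill(\gamma)$ be the infimum of $\Area(u)$ over all $u\in W^{1,2}(D,X)$ whose trace is the constant speed parametrization $\bar\gamma$ of $\gamma$. A monotone Lipschitz reparametrization $\bar\gamma\circ\phi$ is joined to $\bar\gamma$ by the Lipschitz cylinder
\begin{equation}\label{repar}
(s,t)\mapsto\bar\gamma\big((1-t)\phi(s)+ts\big),
\end{equation}
which has zero area. Since Sobolev maps with matching traces can be glued, $\Fill$ is \emph{subadditive}: if the edges of a finite subdivision of $\overline D$ into discs are mapped to rectifiable curves, then the filling area of the boundary is at most the sum of the filling areas of the boundaries of the cells.

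For a rectifiable Jordan curve $\Gamma\subset X$, let $\mathcal S(\Gamma,X)$ be the set of maps in $W^{1,2}(D,X)$ whose trace is a weakly monotone parametrization of $\Gamma$. We close this section with the results on Plateau's problem that we need.

\begin{theorem}\label{known}
Let $X$ be a complete metric space with property {\rm(ET)}. Suppose that $\Fill(\gamma)\le C\ell(\gamma)^2$ for some $C$ and all closed rectifiable curves $\gamma$. Let $\Gamma\subset X$ be a rectifiable Jordan curve.
\begin{enumerate}
\item[\rm(i)] If $u\in W^{1,2}(D,X)$ has a continuous rectifiable trace $\gamma$, then $\Fill(\gamma)\le\Area(u)$.
\item[\rm(ii)] If $(u_k)\subset\mathcal S(\Gamma,X)$ has bounded energy, then some $v\in\mathcal S(\Gamma,X^\omega)$ has $E(v)\le\liminf E(u_k)$.
\item[\rm(iii)] A minimizer of $E$ in $\mathcal S(\Gamma,X)$ is conformal, minimizes area in $\mathcal S(\Gamma,X)$, and has a representative that is continuous on $\overline D$.
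\end{enumerate}
\end{theorem}

Part (i) is proved in \cite[Section~4]{LW2}. Part (ii) is \cite[Theorem~1.6]{GW}, applied after the three-point normalization of \cite[Section~7]{LW1}. For (iii), see \cite[Section~11 and Theorem~1.4]{LW1}.

\section{The cone inequality}\label{sec2}

In this section we turn the strong quasiconvexity of distance functions into a sharp bound for filling areas. We start with three lemmas.

\begin{lemma}\label{ode}
Let $X$ be geodesic, $z\in X$ and $\theta>0$. Suppose that $d_z$ is $(\theta/r)$-strongly quasiconvex on $\B[z;r]$ for every $r>0$. Then every midpoint $m$ of any $x,y\in X$ satisfies
\[
d(z,m)^2\le\max\{d(z,x)^2,d(z,y)^2\}-\theta\,d(x,y)^2/4 .
\]
\end{lemma}

\begin{proof}
Let $\gamma\colon[-c,c]\to X$ be a unit speed geodesic from $x$ to $y$ with $\gamma(0)=m$. The function $M(t)=\max\{d_z(\gamma(t)),d_z(\gamma(-t))\}$ is Lipschitz on $[0,c]$. For $0\le s<t$, the hypothesis applied to $\gamma|_{[-t,t]}$ with $r=M(t)$ gives
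\[
M(s)\le M(t)-\frac{\theta(t^2-s^2)}{2M(t)}.
\]
Hence $(M^2)'(t)\ge2\theta t$ almost everywhere. Integration over $[0,c]$ proves the lemma.
\end{proof}

\begin{lemma}\label{basic}
Let $X$ have property {\rm(M)}. Then geodesics in $X$ are unique, closed balls are convex, and $X^\omega$ has property {\rm(M)}. If $X$ is complete, it has property {\rm(ET)}.
\end{lemma}

\begin{proof}
Apply \eqref{max} with two centers $z,w$ and use $d(z,w)\le d(z,m)+d(m,w)$. This gives
\begin{equation}\label{rhombus}
d(x,y)^2+d(z,w)^2\le4\max\{d(z,x),d(z,y),d(w,x),d(w,y)\}^2 .
\end{equation}
In particular, two midpoints $z,w$ of $x,y$ coincide, so geodesics are unique. Convexity of balls follows from \eqref{max} by repeated bisection. Property (M) passes to $X^\omega$ by taking limits of geodesics.

Let $u$ be a Sobolev map into $X$. Up to a null set, its domain is a countable union of compact sets $K$ on which $u$ is Lipschitz. At almost every $x\in K$, the seminorm $s=\md u_x$ satisfies
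\[
d(u(x'),u(x''))=s(x'-x'')+o(|x'-x|+|x''-x|)\quad\text{for }x',x''\in K;
\]
see \cite{Kirchheim} and \cite[Section~4]{LW1}. If $x$ is also a density point of $K$, then $s$ inherits \eqref{rhombus}. Thus $s(a+b)^2+s(a-b)^2\le4$ whenever $s(a),s(b)\le1$. If $s$ is a norm, its modulus of convexity is therefore at least the Hilbertian one, and it is Euclidean by Day's theorem \cite{Day}. Otherwise $s$ is the absolute value of a linear functional.
\end{proof}

The next lemma is the standard countable saturation of ultrapowers. It replaces local compactness.

\begin{lemma}\label{sat}
Let $X=Y^\omega$, and let $A\subset B$ be nonempty separable subsets of $X^\omega$ with $A\subset X$. Then there is an isometric embedding $B\to X$ that fixes $A$ pointwise.
\end{lemma}

\begin{proof}
Take a dense sequence $(b_j)$ in $B$ that contains a dense subset of $A$, with $b_1\in A$. For each $k$ there are $x_1^k,\dots,x_k^k\in X$ whose mutual distances are within $1/k$ of those of $b_1,\dots,b_k$, and such that $x_j^k=b_j$ if $b_j\in A$. Represent $x_j^k$ by a sequence $(y_j^k(n))_n$ in $Y$, chosen independently of $k$ if $b_j\in A$.

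Let $N_k$ be the set of $n\ge k$ for which the mutual distances of $y_1^k(n),\dots,y_k^k(n)$ are within $2/k$ of those of $b_1,\dots,b_k$. Then $N_k\in\omega$, so $k(n)=\max\{k\mid n\in N_k\}$ tends to infinity along $\omega$. The map $b_j\mapsto(y_j^{k(n)}(n))_n$ is isometric and fixes those $b_j$ that lie in $A$. It extends to $B$ by completeness.
\end{proof}

\emph{Until the end of Section~\ref{sec3}, $X$ is the ultrapower of a space with property} (M). The following proposition carries out one stage of curve shortening.

\begin{proposition}\label{stage}
Fix $z\in X$, $\beta>0$, $\eta\in(0,\frac12]$ and an integer $N\ge2$. Put
\[
\theta=1-\eta,\qquad F=d_z^2+\beta^2,\qquad f=\sqrt F,\qquad \Phi(c)=\int_cf\,ds .
\]
Let $\gamma\colon\T\to X$ have constant speed $L>0$, and let $R\ge\max f\circ\gamma$. Then there is a continuous Sobolev map $u\colon\T\times[0,1]\to\{f\le R\}$ such that $u(\cdot,0)=\gamma$, the curve $\gamma'=u(\cdot,1)$ is $L$-Lipschitz, and
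\[
\ell(\gamma')\le\Big(1-\frac{\eta}{2N}\Big)L,\qquad
\Area(u)\le\frac{\Phi(\gamma)-\Phi(\gamma')}{2\theta^4}+\frac{C_1L^2}{N^2},\qquad
E(u)\le C_2(R+L)^2 .
\]
Here $C_1$ depends only on $\eta$ and $R/\beta$, and $C_2$ depends only on $\eta$.
\end{proposition}

\begin{proof}
The set $\{f\le R\}$ is convex. On it $f$ is $1$-Lipschitz and $F$ is $2R$-Lipschitz. All curves below lie in this set. Let $n$ be an even integer so large that $\eps=L/(Nn)$ satisfies $\eps\le\min\{R,\eta L/(4N)\}$. Put
\[
\tau=\theta^3\eps^2,\qquad H=6R/\eta,\qquad s_i=i/(Nn)\quad(i\in\mathbb Z/Nn\mathbb Z).
\]

\noindent\emph{Step 1: The moves.}
The $N$ intervals $[j/N,(j+1)/N]$ are called \emph{blocks}. A \emph{state} is a curve $c\colon\T\to X$ with constant speed on each block. Its \emph{vertices} are the points $x_i=c(s_i)$, and its \emph{edges} are the arcs $c|_{[s_i,s_{i+1}]}$. The initial state is $\gamma$.

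A \emph{move at $i$} is defined as follows. Let $a,b$ be the lengths of the edges before and after $x_i$, and let $m$ divide the geodesic $[x_{i-1},x_{i+1}]$ in the ratio $a:b$. Replace the two edges by $[x_{i-1},m]$ and $[m,x_{i+1}]$. Neither edge becomes longer, and the total length drops by
\[
e=a+b-d(x_{i-1},x_{i+1}),
\]
which we call the \emph{loss} of the move. Then reparametrize at constant speed each of the one or two blocks containing $s_i$. This shifts each vertex along the new curve by at most $e$, and it fixes the endpoints of blocks. We say that the move \emph{affects} $j$ if $j=i$ or $s_j$ is interior to one of these blocks. A move affects at most $2n$ indices.

We stop as soon as the total loss $S$ reaches $\eta L/(2N)$. Since each loss is at most $2\eps$, we always have $S\le\eta L/N$. Hence all edges have length in $[\theta\eps,\eps]$ at all times.

The point $m$ is the midpoint of a subsegment of $[x_{i-1},x_{i+1}]$ whose half-length lies between $\min\{a,b\}-e/2$ and $\min\{a,b\}$. By \eqref{max} and the convexity of balls,
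\begin{equation}\label{drop}
F(m)\le\max\{F(x_{i-1}),F(x_{i+1})\}-\theta^2\eps^2+\eps e .
\end{equation}
If $s_i$ is interior to a block, then $a=b$, and \eqref{max} with center $x_i$ gives
\begin{equation}\label{disp}
d(x_i,m)^2\le a^2-(a-e/2)^2\le\eps e .
\end{equation}

\noindent\emph{Step 2: The order of the moves.}
The \emph{rank} of $i$ is the least integer $k\equiv i\pmod 2$ with $F(x_i)\le k\tau$. We always move at an index of maximal rank.

Suppose that we move at $i$ when its rank is $k$. By parity, its neighbors have rank at most $k-1$. Since $\theta^2\eps^2\ge(1+\eta)\tau$, inequality \eqref{drop} shows that after the move and the reparametrization
\[
F(x_i)\le(k-2-\eta)\tau+3Re .
\]
Let $k'$ be the rank of $i$ at a later time, before the next move at $i$ is made. Let $e^*$ be the total loss of the moves affecting $i$ in between, including the move just considered. Then $(k'-k+\eta)\tau\le3Re^*$. Consequently,
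\begin{equation}\label{rank}
k'\tau\le(k-2)\tau+He^* .
\end{equation}
Indeed, this is clear if $k'\le k-2$. Otherwise $k'\ge k$, and $k'-k+2\le(2/\eta)(k'-k+\eta)$.

Let $p_i$ be the number of moves at $i$, let $E_i$ be their total loss, and let $S_i$ be the total loss of the moves affecting $i$. Let $f_i$ and $f_i'$ be the initial and current values of $f(x_i)$. Summing \eqref{rank} over the moves at $i$, and allowing for the shifts before the first of them, we obtain
\begin{equation}\label{count}
2\tau p_i\le f_i^2-(f_i')^2+2\tau+HS_i .
\end{equation}
The right side is bounded, so the process stops. From now on these quantities refer to the final state $c'$.

\medskip
\noindent\emph{Step 3: The total displacement.}
Put
\[
W_i=S_i+\sum_{\text{moves at }i}\sqrt{\eps e}.
\]
By \eqref{disp}, $W_i$ bounds the distance traveled by $x_i$, unless $s_i$ is an endpoint of a block. Since $f_i^2-(f_i')^2\le2f_i(f_i-f_i')$ and $f_i\ge\beta$, inequality \eqref{count} gives
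\[
0\le\frac{\tau p_i}{f_i}\le f_i-f_i'+\frac{\tau+HS_i}{\beta}.
\]
Let $a_i'\ge\theta\eps$ be the final length of the edge from $x_i$ to $x_{i+1}$. From $2\eps\sqrt{\eps e}\le f_ie+\eps^3/f_i$ we get
\begin{equation}\label{amgm}
2\eps(W_i-S_i)\le f_iE_i+\theta^{-4}a_i'\Big(f_i-f_i'+\frac{\tau+HS_i}{\beta}\Big).
\end{equation}
The loss of a move at $i$ is shared by the blocks containing $s_i$, and $f\circ\gamma$ varies by at most $L/N$ on a block. Therefore
\[
\sum_if_iE_i\le\sum_i(\eps-a_i')f_i+\frac{LS}{N}.
\]
Moreover, $\eps\sum_iS_i\le2n\eps S=2LS/N$, and
\[
\sum_i(\eps-a_i')f_i+\sum_ia_i'(f_i-f_i')=\sum_i\eps f_i-\sum_ia_i'f_i'=\Phi(\gamma)-\Phi(c')+O(\eps L).
\]
Summing \eqref{amgm} and using $S\le L/N$, we conclude that, as $n\to\infty$,
\begin{equation}\label{total}
\eps\sum_iW_i\le\frac{\Phi(\gamma)-\Phi(c')}{2\theta^4}+\frac{C_1L^2}{N^2}+o(1).
\end{equation}

\noindent\emph{Step 4: A time parameter.}
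Divide the sequence of moves into consecutive \emph{rounds}. A round ends as soon as it contains three moves at one index, or its loss reaches $\eps$, or the process stops.

A move with loss $e$ increases $\max_jF(x_j)$ by at most $2Re\le He$. Suppose that a round contains three moves at $i$, with ranks $k_1,k_2,k_3$. Then $\max_jF(x_j)$ exceeds $(k_1-2)\tau$ just before the first, and is at most $k_3\tau$ just before the third. By \eqref{rank}, this maximum decreases during the round by at least $2\tau$ minus $H$ times the loss of the round. The number $J$ of rounds thus satisfies
\[
J\le\frac{R^2+HL}{2\tau}+\frac L\eps+1 .
\]
Hence $Q=J\eps^2+LS$ lies between $\eta L^2/(2N)$ and $C(\eta)(R+L)^2$.

Let $S^j\le3\eps$ be the loss of round $j$, and let $E_i^j$ and $W_i^j$ be its contributions to $E_i$ and $W_i$. Then $W_i^j\le(3\eps E_i^j)^{1/2}+S^j$. Partition $[0,1)$ into consecutive half-open intervals $I_j$ of lengths $h_j=(\eps^2+LS^j)/Q$. Note that $\max_jh_j\to0$ as $n\to\infty$. Define $g_n=W_i^j/h_j$ on $[s_i,s_{i+1})\times I_j$. Then
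\begin{equation}\label{gn}
L\int g_n=\eps\sum_iW_i,\qquad
\int g_n^2\le\frac{\eps}{L}\sum_{i,j}\Big(\frac{6E_i^jQ}{\eps}+\frac{2S^jQ}{L}\Big)=\frac{8QS}{L}\le8Q .
\end{equation}
For $t\in I_j$, let $u_n(\cdot,t)$ be the state at the beginning of round $j$, and let $u_n(\cdot,1)=c'$. These curves are $L$-Lipschitz. For every arc $I\subset\T$ and $t<t'$,
\begin{equation}\label{weak}
\int_Id\big(u_n(s,t),u_n(s,t')\big)\,ds\le\int_{I\times[t,t']}g_n+o(1).
\end{equation}
Indeed, replacing $s$ by the preceding $s_i$ costs at most $2\eps$. The intervals that start at endpoints of blocks contribute at most $2R/n$. Rounding the times costs at most $\|g_n\|_2\max_jh_j^{1/2}$.

\medskip
\noindent\emph{Step 5: The limit.}
Let $u\colon\T\times[0,1]\to X^\omega$ be the pointwise ultralimit of the maps $u_n$. Let $g$ be the weak limit of $g_n$ in $L^2$ along the same ultrafilter. The map $u$ is $L$-Lipschitz in $s$. The integrands on the left of \eqref{weak} are uniformly Lipschitz, so \eqref{weak} holds for $u$ and $g$ with no error term. For $s\in I$ it follows that
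\[
d\big(u(s,t),u(s,t')\big)\le2L|I|+\|g\|_2\big(|t-t'|/|I|\big)^{1/2}.
\]
Thus $u$ is continuous and has separable image. By Lemma~\ref{sat} with $A=\gamma(\T)\cup\{z\}$, we may assume that $u$ takes values in $X$.

Shrinking $I$ to a point shows that, for almost every $s$,
\[
d\big(u(s,t),u(s,t')\big)\le\int_t^{t'}g(s,\cdot)\quad\text{for all }t<t'.
\]
Hence $u$ is a Sobolev map with $\md u(e_1)\le L$, $\md u(e_2)\le g$ and $E(u)\le L^2+\|g\|_2^2$. By (ET), $\Area(u)\le L\int g$. Length and $\Phi$ are lower semicontinuous under ultralimits of uniformly Lipschitz curves. The three estimates now follow from the stopping rule, \eqref{total} and \eqref{gn}.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{cone}
Let $X$ be the ultrapower of a space with property {\rm(M)}. Then every closed rectifiable curve $\gamma$ in $X$ and every $z\in X$ satisfy
\[
\Fill(\gamma)\le\frac12\int_\gamma d_z\,ds .
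\]
\end{theorem}

\begin{proof}
We first show that $\Fill(\gamma)\le C\ell(\gamma)^2$ for an absolute constant $C$. Let $\gamma_0=\bar\gamma$. Given $\gamma_k$ of length $L_k>0$, apply Proposition~\ref{stage} with a center on $\gamma_k$ and with $\beta=L_k$, $R=2L_k$, $\eta=\frac12$, $N=2$. Use \eqref{repar} to pass from the resulting curve to its constant speed parametrization $\gamma_{k+1}$. If $L_k=0$, continue with constant maps.

We have $L_{k+1}\le\frac78L_k$. The cylinder from $\gamma_k$ to $\gamma_{k+1}$ has energy $O(L_k^2)$ and diameter $O(L_k)$. Together, these cylinders form a map on $\T\times[0,\infty)$ that has energy $O(L_0^2)$ and converges uniformly to a point. This half-cylinder is conformally the punctured disc, and the puncture is removable. This proves the quadratic bound.

Now fix $z,\beta,\eta,N$ and $R=\max f\circ\gamma$, and iterate Proposition~\ref{stage} with these same parameters. Then $\sum_kL_k^2\le2NL_0^2/\eta$, and the area bounds telescope:
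\[
\Fill(\gamma)\le\Fill(\gamma_k)+\frac{\Phi(\gamma)}{2(1-\eta)^4}+\frac{2C_1L_0^2}{\eta N}.
\]
By the quadratic bound, $\Fill(\gamma_k)\to0$. Let $k\to\infty$, then $N\to\infty$, and finally $\eta,\beta\to0$.
\end{proof}

\section{The curvature of minimal discs}\label{sec3}

In this section $\Gamma\subset X$ is a \emph{chord-arc curve} of length $L$. This means that $\Gamma$ is a rectifiable Jordan curve whose arclength distance $d_\Gamma$ satisfies $d_\Gamma\le Kd$ for some $K\ge1$. Our aim is to compare $\Gamma$ with the boundary of a CAT(0) disc.

By Lemma~\ref{basic} and Theorem~\ref{cone}, Theorem~\ref{known} applies to $X$. Apply its part (ii) to an energy minimizing sequence in $\mathcal S(\Gamma,X)$. The limit is essentially separably valued, so Lemma~\ref{sat} moves it into $X$ while fixing $\Gamma$. By part (iii), we obtain a continuous conformal area minimizer $u\colon\overline D\to X$. Let $\lambda$ be its conformal factor, and put $A(U)=\int_U\lambda^2$.

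Let $U\subset D$ be a Jordan domain such that $u|_{\partial U}$ is rectifiable. Composing $u$ with a Riemann map and using Theorem~\ref{known}(i) gives
\begin{equation}\label{lower}
\Fill(u|_{\partial U})\le A(U).
\end{equation}
By minimality, $A(D)=\Fill(\Gamma)$. If $U$ is one cell of a finite subdivision of $D$ into such domains, then subadditivity and \eqref{lower} for the other cells give $A(U)\le\Fill(u|_{\partial U})$. Hence
\begin{equation}\label{local}
A(U)\le\frac12\int_{u|_{\partial U}}d_z\,ds\quad\text{for all }z\in X .
\end{equation}
This applies when $U$ is cut off by a cross-cut with rectifiable image. It also applies when $\overline U\subset D$ and $u|_{\partial U}$ is rectifiable, since we can cut $D\setminus\overline U$ along two pieces of a horizontal chord on which $u$ is rectifiable.

\begin{lemma}\label{logsub}
The function $\lambda$ has a representative such that $\log\lambda$ is subharmonic on $D$.
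\end{lemma}

\begin{proof}
Let $x_0$ be an $L^2$-Lebesgue point of $\lambda$ with value $\lambda_0>0$. For $t,\rho<1-|x_0|$, put
\[
m(t)=\Big(\frac1{2\pi}\int_0^{2\pi}\lambda(x_0+te^{i\xi})^2\,d\xi\Big)^{1/2},\qquad
P(\rho)=\int_0^\rho m(t)\,dt,\qquad Q(\rho)=\int_0^\rho m(t)^2t\,dt .
\]
We have $\int_0^\rho(m-\lambda_0)^2t\,dt=o(\rho^2)$. Thus $2Q(\rho)\sim\lambda_0^2\rho^2$ as $\rho\to0$. The Cauchy--Schwarz inequality on dyadic intervals also gives $P(\rho)\sim\lambda_0\rho$.

Apply \eqref{local} to the disc of radius $\rho$ about $x_0$, with $z=u(x_0)$, and estimate $d_z$ along radii. For almost every $\rho$,
\[
2\pi Q(\rho)\le\frac\rho2\int_0^{2\pi}\!\!\int_0^\rho\lambda(x_0+te^{i\xi})\,\lambda(x_0+\rho e^{i\xi})\,dt\,d\xi\le\pi\rho\,m(\rho)P(\rho).
\]
Hence $(Q/P^2)'=m(\rho mP-2Q)/P^3\ge0$, and so $P^2\le2Q\le\rho PP'$. It follows that $P(\rho)/\rho$ is nondecreasing. Therefore $2Q(\rho)\ge P(\rho)^2\ge\lambda_0^2\rho^2$.

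We have shown that, at almost every point, $\lambda^2$ is at most its mean over each disc centered there; where $\lambda$ vanishes this is trivial. By mollification, $\lambda^2$ has a subharmonic representative.

The same argument applies to $u\circ g$ for any conformal embedding $g$ into $D$. Given a polynomial $q$, let $g$ be a local inverse of a primitive of $e^{-q/2}$. The squared conformal factor of $u\circ g$ is $(\lambda^2|e^q|)\circ g$. Since subharmonic representatives are limits of their means over small discs, we conclude that $\lambda^2|e^q|$ is subharmonic for every $q$. This is equivalent to the subharmonicity of $\log\lambda^2$; see \cite[Theorem~2.6.5]{Ransford}.
\end{proof}

Note that $\lambda\not\equiv0$, since $u$ is not constant. The radial mollifications of $\log\lambda$ are smooth and subharmonic, and they decrease to $\log\lambda$. For each $r<1$ we can therefore choose a smooth positive function $\Lambda_r\ge\lambda$ near $\overline D_r$ such that $\log\Lambda_r$ is subharmonic and
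\begin{equation}\label{major}
\int_{D_r}(\Lambda_r^2-\lambda^2)\le1-r,\qquad\int_{\partial D_r}(\Lambda_r-\lambda)\,|dx|\le1-r .
\end{equation}
Let $Z_r$ be $\overline D_r$ with the length metric $\Lambda_r|dx|$. It is a smooth disc of nonpositive Gaussian curvature, hence a CAT(0) space by \cite{ABB} and the Cartan--Hadamard theorem. The map $u\colon Z_r\to X$ is $1$-Lipschitz. We also put
\[
\psi(r)=\sup\{d(u(\rho\zeta),u(\zeta))\mid r\le\rho\le1,\ |\zeta|=1\},
\]
so that $\psi(r)\to0$ as $r\to1$.

It could still happen that $\partial Z_r$ is much longer than $\Gamma$. The next two lemmas exclude this, again by means of the cone inequality.

\begin{lemma}\label{hardy}
We have $\sup_{\rho<1}\int_0^{2\pi}\lambda(\rho e^{i\xi})\,d\xi<\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: Parallel curves.}
Let $\varphi$ be the distance to the boundary in $Z_r$. On a fixed compact subdisc of $D$, the Riesz decomposition gives
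\[
\log\lambda(x)\ge\int\log\big||x|-|y|\big|\,d\nu(y)-C
\]
with a finite measure $\nu$. The right side is an integrable function of $|x|$. Thus $\lambda$ is bounded below by a function of $|x|$ that is positive almost everywhere. Consequently, for each $\rho<1$ there is $t(\rho)>0$ such that
\begin{equation}\label{exhaust}
\varphi>t(\rho)\ \text{ on }\overline D_\rho\quad\text{whenever }r>(1+\rho)/2 .
\end{equation}
Fix $\rho_0$ with $\psi(\rho_0)\le\frac14\diam\Gamma$, and $t_0\in(0,t(\rho_0)]$ with $12Kt_0<\diam\Gamma$. Let $r$ be so close to $1$ that $r>(1+\rho_0)/2$ and
\[
t_r:=\max\{4\psi(r),1-r\}<t_0 .
\]

For $t\le t_0$, let $G_t$ be the component of $\{\varphi>t\}$ containing $\overline D_{\rho_0}$. Let $B(t)$ be the area of $Z_r\setminus G_t$, which is nondecreasing in $t$. By Hartman's theorem \cite{Hartman}, for almost every $t$ the set $\{\varphi=t\}$ is a finite disjoint union of piecewise smooth Jordan curves. One of them, $c_t$, surrounds $\overline D_{\rho_0}$. Since $\varphi>t$ inside $c_t$, we have $c_t=\partial G_t$. Let $l(t)$ be its length in $Z_r$. The outer $h$-neighborhood of $c_t$ lies in $G_{t-h}\setminus G_t$, so $l(t)\le B'(t)$ almost everywhere.

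The curve $c_t$ lies outside $\overline D_{\rho_0}$ and meets every ray from $0$. Hence
\begin{equation}\label{big}
\diam u(c_t)\ge\tfrac12\diam\Gamma>6Kt .
\end{equation}

\noindent\emph{Step 2: Filling the collar.}
Take such a $t$ in $[t_r,t_0]$. Split $\partial D$ into at most $3L/t$ half-open arcs $I_j$ whose images have length at most $t/2$. Let $z_j$ be the arclength midpoint of $u(I_j)$. For $x\in c_t$, choose a shortest path in $Z_r$ from $x$ to the boundary, and write its endpoint as $r\pi(x)$. If $\pi(x)\in I_j$, then
\[
d(u(x),z_j)\le t+\psi(r)+t/4\le3t/2 .
\]
These paths are geodesics of length $t$ that meet the boundary orthogonally. Two of them that meet must have the same tangent there, so paths from distinct points are disjoint. They run outside $G_t$, and therefore $\pi$ preserves the cyclic order. The nonempty sets $\pi^{-1}(I_j)$ are thus consecutive arcs of $c_t$, possibly single points. We keep only these indices and renumber them. By \eqref{big} there are at least two.

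Let $y_j$ be the endpoint at which the $j$th arc of $c_t$ passes to the next, and let $\Gamma_j$ be the arc of $\Gamma$ from $z_j$ to $z_{j+1}$. Both $z_j$ and $z_{j+1}$ lie within $3t/2$ of $u(y_j)$, so $d_\Gamma(z_j,z_{j+1})\le3Kt$. If $\ell(\Gamma_j)>L/2$, then all the retained centers would lie on an arc of length at most $3Kt$, contradicting \eqref{big}. Hence $\ell(\Gamma_j)\le3Kt$.

Join $u(y_j)$ to $z_j$ and to $z_{j+1}$ by geodesics. This divides an annulus between $u|_{c_t}$ and $\Gamma$ into loops of two kinds.
\begin{itemize}
\item A loop of the first kind consists of the image of the $j$th arc of $c_t$, of length $l_j$ say, and two geodesics to $z_j$. It lies in $\B[z_j;3t/2]$. By Theorem~\ref{cone}, its filling area is at most $\frac34t(l_j+3t)$.
\item A loop of the second kind consists of $\Gamma_j$ and two geodesics to $u(y_j)$. It has length at most $6Kt$, so its filling area is at most $9K^2t^2$.
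\end{itemize}
Since $\sum_jl_j\le l(t)$, subadditivity gives
\[
\Fill(\Gamma)\le\Fill(u|_{c_t})+\tfrac34t\,l(t)+34K^2Lt .
\]
By \eqref{major} and \eqref{lower}, $B(t)\le\Fill(\Gamma)-\Fill(u|_{c_t})+1-r$. With $C=34K^2L+1$, we obtain
\[
B(t)\le\tfrac34tB'(t)+Ct\quad\text{for almost every }t\in[t_r,t_0].
\]

\noindent\emph{Step 3: Short curves near the boundary.}
The last inequality says that $(t^{-4/3}B)'\ge-\frac43Ct^{-4/3}$. The singular part of the derivative of $B$ is nonnegative, so integration from $t_r$ to $t_0$ yields
\[
\frac{B(t_r)}{t_r}\le\frac{A(D)+1}{t_0}+4C=:C_0 .
\]
Hence there is $t\le t_r$ such that $c_t$ is piecewise smooth and $l(t)\le C_0$. Let $g_r\colon D\to G_t$ be the Riemann map with $g_r(0)=0$ and $g_r'(0)>0$. The function $(\Lambda_r\circ g_r)|g_r'|$ is subharmonic. Since $c_t$ is rectifiable, $g_r'$ belongs to the Hardy space $H^1$, so the integrals of this function over circles increase to $l(t)$. Thus
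\[
\int_0^{2\pi}\lambda\big(g_r(\rho e^{i\xi})\big)\,|g_r'(\rho e^{i\xi})|\,d\xi\le C_0\quad\text{for all }\rho<1 .
\]
By \eqref{exhaust} and Carath\'eodory's kernel theorem, $g_r$ converges locally uniformly to the identity as $r\to1$. Therefore $(\lambda\circ g_r)|g_r'|\to\lambda$ in $L^1_{\rm loc}(D)$. This gives the bound $C_0$ for almost every $\rho$, and then for all $\rho$, because the circular means of $\lambda$ are nondecreasing.
\end{proof}

By Lemma~\ref{hardy} and Littlewood's theorem \cite{Littlewood}, the subharmonic function $\lambda$ has a radial limit $\lambda^*(\xi)$ for almost every $\xi$. The function $\sqrt\lambda$ is subharmonic with bounded $L^2$ means, so it is majorized by the Poisson integral of an $L^2$ function. By the maximal theorem, $\sup_\rho\lambda(\rho e^{i\xi})$ is integrable; see \cite[Chapter~I]{Garnett}. Dominated convergence gives
\begin{equation}\label{L1}
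\int_0^{2\pi}|\lambda(\rho e^{i\xi})-\lambda^*(\xi)|\,d\xi\to0\quad\text{as }\rho\to1 .
\end{equation}
Let $\mu$ be the length measure of the curve $\xi\mapsto u(e^{i\xi})$, and let $\mu'$ be its derivative with respect to $d\xi$.

\begin{lemma}\label{boundary}
We have $\lambda^*\le\mu'$ almost everywhere.
\end{lemma}

\begin{proof}
Let $V=(-2,2)\times(0,3)\subset\mathbb C$ and $g(w)=\exp(i(\xi+\eps w))$. After dividing distances in $X$ by $\eps$, the map $u\circ g$ has the subharmonic conformal factor
\[
\lambda_{\xi,\eps}(w)=\lambda(g(w))\,e^{-\eps\operatorname{Im}w}.
\]
By \eqref{L1} and the continuity of translations in $L^1$, we have $\int_0^{2\pi}\int_V|\lambda_{\xi,\eps}-\lambda^*(\xi)|\to0$ as $\eps\to0$. Along a suitable sequence, $\lambda_{\xi,\eps}\to\lambda^*(\xi)$ in $L^1(V)$ for almost every $\xi$. Fix such a $\xi$ at which $a=\lambda^*(\xi)$ is positive and $b=\mu'(\xi)$ exists and is finite. By the sub-mean value inequality, $\lambda_{\xi,\eps}\le a+o(1)$ uniformly on compact subsets of $V$.

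For $\rho\in(1,2)$, consider
\[
U=\{w\mid |w-i|<\rho,\ \operatorname{Im}w>0\},\qquad\alpha=\arccos(1/\rho).
\]
This domain has area $\rho^2(\pi-\alpha+\sin\alpha\cos\alpha)$. It is bounded by a circular arc of length $2\rho(\pi-\alpha)$ and a chord of length $2\rho\sin\alpha$. Passing to a subsequence, we may assume that for almost every $\rho$ the factors converge to $a$ in $L^1$ on the arc, and that they give the speed of $u\circ g$ along it.

Take $z=u(g(i))$. In the rescaled metric, the image of the arc has length $2a\rho(\pi-\alpha)+o(1)$. It lies within $a\rho+o(1)$ of $z$. On compact subarcs this follows by integrating along radii, and the two remaining end pieces have short images by the $L^1$ convergence. The image of the chord has length $2b\rho\sin\alpha+o(1)$, so it lies within $a\rho+2b\rho\sin\alpha+o(1)$ of $z$.

Apply \eqref{local} to $g(U)$ and use Fatou's lemma on the left. We obtain
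\[
a^2(\pi-\alpha+\sin\alpha\cos\alpha)\le a^2(\pi-\alpha)+b\sin\alpha\,(a+2b\sin\alpha).
\]
Thus $a^2\cos\alpha\le b(a+2b\sin\alpha)$. Letting $\rho\to1$ gives $a\le b$.
\end{proof}

We collect the outcome in the following proposition.

\begin{proposition}\label{lift}
Let $X$ be the ultrapower of a space with property {\rm(M)}, and let $\Gamma\subset X$ be a chord-arc curve. For every $\delta>0$ there are a {\rm CAT(0)} space $Z$ and a map $\iota\colon\Gamma\to Z$ such that
\[
d(x,y)-\delta\le d_Z(\iota(x),\iota(y))\le d_\Gamma(x,y)+\delta\quad\text{for all }x,y\in\Gamma .
\]
\end{proposition}

\begin{proof}
For $x\in\Gamma$ choose $\zeta_x\in\partial D$ with $u(\zeta_x)=x$, and put $\iota(x)=r\zeta_x\in Z_r$. Since $u$ is $1$-Lipschitz on $Z_r$, the left inequality holds when $2\psi(r)\le\delta$. By \eqref{major}, \eqref{L1} and Lemma~\ref{boundary}, for each arc $I\subset\partial D$ the arc $rI$ has length at most $\mu(I)+o(1)$ in $Z_r$, uniformly in $I$ as $r\to1$. Since $u|_{\partial D}$ is weakly monotone, this gives the right inequality for $r$ close to $1$.
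\end{proof}

\section{The $\sigma$-strong quasiconvexity of distance functions}\label{sec4}

We now come to the main theorem. The \emph{modulus of convexity} $\delta_X(\eps)$ of a geodesic space is the infimum of $1-d(z,m)/r$ over all $z\in X$, $r>0$, all $x,y\in\B[z;r]$ with $d(x,y)\ge\eps r$, and all midpoints $m$ of $x,y$.

\begin{theorem}\label{main}
For a geodesic metric space $X$, the following are equivalent:
\begin{enumerate}
\item[\rm(a)] For all $z\in X$ and $r>0$, the function $d_z$ is $(1/r)$-strongly quasiconvex on $\B[z;r]$.
\item[\rm(b)] For all $z\in X$, the function $d_z^2$ is $2$-strongly quasiconvex on $X$.
\item[\rm(c)] $\delta_X(\eps)\ge1-\sqrt{1-\eps^2/4}$ for all $\eps\in[0,2]$.
\item[\rm(d)] $X$ has property {\rm(M)}.
\item[\rm(e)] $X$ is a {\rm CAT(0)} space.
\end{enumerate}
\end{theorem}

\begin{proof}
In a CAT(0) space, $d_z^2$ is $2$-strongly convex along geodesics, so (e) implies (b). The inequality $\sqrt{M^2-c}\le M-c/(2M)$ shows that (b) implies (a). Lemma~\ref{ode} shows that (a) implies (c). Taking $r=\max\{d(z,x),d(z,y)\}$ shows that (c) implies (d).

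Assume (d). A geodesic subspace of a CAT(0) space is CAT(0), so we may replace $X$ by its ultrapower.

\medskip
\noindent\emph{Step 1: Triangles that are Jordan curves.}
Let $\Delta$ be such a geodesic triangle. We approximate it by chord-arc curves. Let $\alpha,\beta$ be the unit speed sides issuing from a vertex. For $K>1$, let $(s_0,t_0)$ maximize
\[
s+t-K\,d(\alpha(s),\beta(t)).
\]
The maximum is nonnegative, and the two sides meet only at the vertex. Hence $(s_0,t_0)\to(0,0)$ as $K\to\infty$. Replace the corner $\alpha[0,s_0]\cup\beta[0,t_0]$ by the geodesic chord from $\alpha(s_0)$ to $\beta(t_0)$, whose length we call $d_0$. For $s\ge s_0$ and $t\ge t_0$, maximality gives
\[
d(\alpha(s),\beta(t))\ge d_0+\frac{(s-s_0)+(t-t_0)}{K}.
\]
For $w$ on the chord, it follows that
\[
d(\alpha(s),w)\ge d(\alpha(s),\beta(t_0))-d(w,\beta(t_0))\ge d(\alpha(s_0),w)+\frac{s-s_0}{K},
\]
and similarly for $\beta$. So on the union of the chord and its two adjacent sides, arclength is at most $K$ times distance.

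Do this at all three vertices. For large $K$, each chord has positive distance from the other chords and from the opposite side. The resulting curve $\Gamma_K$ is therefore a chord-arc curve.

Map $\Delta$ to $\Gamma_K$ by sending each removed corner to an endpoint of its chord and fixing the other points. Compose with the map of Proposition~\ref{lift} for $\delta=1/K$, and take an ultralimit as $K\to\infty$. Ultralimits of CAT(0) spaces are CAT(0). We thus obtain a map from $\Delta$ into a CAT(0) space that is isometric on each side and does not decrease any distance. Its image is a geodesic triangle with the same side lengths. Hence $\Delta$ satisfies the CAT(0) comparison inequality.

\medskip
\noindent\emph{Step 2: General triangles.}
By \cite[Proposition~II.1.7]{BH}, it suffices to show that, for distinct points $x,y,z$, the Alexandrov angle at $x$ is at most the comparison angle. Since geodesics are unique, two sides intersect in a common initial segment. If $[x,y]\cap[x,z]\ne\{x\}$, the angle is zero. If $x\in[y,z]$, the comparison angle is $\pi$.

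In the remaining case, write $[y,x]\cap[y,z]=[y,y']$ and $[z,x]\cap[z,y]=[z,z']$. These segments are disjoint and do not contain $x$. Thus $xy'z'$ is a Jordan triangle with the same angle at $x$. By Step~1, this angle is at most the comparison angle of $xy'z'$ at $x$.

In a Euclidean triangle with sides $a+b$, $a+c$, $b+c$, the angle $\vartheta$ between the first two sides satisfies
\[
\tan^2\frac\vartheta2=\frac{bc}{a(a+b+c)}.
\]
Passing from $xy'z'$ to $xyz$ keeps $a>0$ fixed and does not decrease $b$ or $c$. So it does not decrease the comparison angle. This proves (e).
\end{proof}

The following example shows that the modulus in (a) cannot be lowered by any constant factor.

\begin{example}
Equip $\R^2$ with the $\ell_p$-norm, where $1<p<2$. By \cite{BCL}, the function $\|\cdot\|_p^2$ is $2(p-1)$-strongly convex with respect to $\|\cdot\|_p$. As in the proof that (b) implies (a), each $d_z$ is $((p-1)/r)$-strongly quasiconvex on $\B[z;r]$. The space is not CAT(0), since its norm is not Euclidean. The factor $p-1$ can be arbitrarily close to $1$.
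\end{example}

Nevertheless, a modulus close to $1/r$ gives \eqref{CN} up to a small error, uniformly over all geodesic spaces.

\begin{corollary}\label{stable}
For every $\delta>0$ there is $\theta\in(0,1)$ with the following property. Let $X$ be a geodesic space in which $d_z$ is $(\theta/r)$-strongly quasiconvex on $\B[z;r]$ for all $z$ and $r$. Then, for all $x,y,z\in X$ and every midpoint $m$ of $x,y$,
\[
d(z,m)^2\le(1+\delta)\,\frac{d(z,x)^2+d(z,y)^2}{2}-\frac{d(x,y)^2}{4}.
\]
\end{corollary}

\begin{proof}
Otherwise there are counterexamples $(X_k,x_k,y_k,z_k,m_k)$ with $\theta_k\to1$. The hypothesis is scale invariant, so we may assume that $d(z_k,x_k)^2+d(z_k,y_k)^2=1$. By Lemma~\ref{ode}, the ultralimit of the pointed spaces $(X_k,z_k)$ has property (M). It violates \eqref{CN}, which contradicts Theorem~\ref{main}.
\end{proof}

Finally, the hypothesis on distances to points controls distances to all closed convex sets.

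\begin{corollary}
Let $X$ be a complete geodesic space that satisfies condition {\rm(a)} of Theorem~\ref{main}, and let $\Omega\subset X$ be nonempty, closed and convex. Then the distance function $d_\Omega$ is convex, and the metric projection onto $\Omega$ is everywhere defined, single-valued and nonexpansive.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{main} with \cite[Proposition~II.2.4 and Corollary~II.2.5]{BH}.
\end{proof}

\section{Conclusions}\label{sec5}

A geodesic space is CAT(0) exactly when all its distance functions $d_z$ are strongly quasiconvex on balls about $z$ with the Euclidean modulus. In particular, if all the functions $d_z^2$ are $2$-strongly quasiconvex, then they are all $2$-strongly convex. Two questions are left open. The first is whether CAT($\kappa$) spaces with $\kappa\ne0$ are characterized in the same way by the convexity of balls in the model surface. The second is to find the sharp dependence of $\delta$ on $1-\theta$ in Corollary~\ref{stable}, for which our compactness argument gives no rate.

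\end{document}
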